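# Shared Prediction Sets for Counterfactual Decisions: Coverage, Hardness, and the Bonferroni Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set for a single outcome protects everyone who acts on it, whatever their utility. This fails when the outcome depends on the action, because different utilities select different potential outcomes. Zheng and Jin (2026) showed that policy-coupled coverage makes per-action prediction sets a lossless interface for one known utility. We determine what it costs to give this guarantee to a whole class of utilities with the same sets.

With $K$ actions, a simple solution is to lower the miscoverage level from $\alpha$ to the Bonferroni level $\alpha/K$. For outcomes with $d$ categories, we prove that no distribution-free procedure improves on this level by more than a constant factor until the sample size reaches $Kd/\alpha$, up to logarithms. Beyond that threshold the entire correction can be removed, with finite-sample coverage.

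Under the sparse learning-parity-with-noise assumption, efficient procedures cannot realize this gain. For $d$-parameter utility classes and any fixed polynomial sample budget, the Bonferroni level is optimal in polynomial time up to a factor $1+O(\alpha)$, even with two treatments. Finally, the barrier disappears when agents agree on the order of outcomes: for fixed $K$, one polynomial-time procedure serves all monotone utilities with vanishing loss.

## 1 Introduction

### 1.1 Prediction sets, many agents, and counterfactual decisions

Those who produce predictions often do not know the preferences of those who use them. A trial may report a range of outcomes for each treatment, which patients then weigh in different ways. A summary of uncertainty is most useful as an interface when it can be published once and used by all of them.

With a single outcome, conformal prediction sets have this property. If a set covers $Y$ with probability $1-\alpha$, any agent can maximize its worst-case utility over the set and obtain a lower bound on utility that holds with the same probability (Kiyani et al., 2025). Validity does not depend on the utility.

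**Counterfactual decisions.** Suppose that each action $a$ has its own potential outcome $Y(a)$ and its own set. Zheng and Jin (2026) identify the appropriate guarantee as *policy-coupled coverage*: the set of the action selected by the max–min rule must cover that action's outcome. They prove that sets with this guarantee attain the optimal risk-averse value, and that in the population it costs nothing more to require coverage under every policy. They also give a finite-sample construction.

The guarantee, however, now involves the utility. Sets calibrated for one agent can fail for another, whose preferences lead it to the actions where the model is overconfident. Dividing $\alpha$ by the number of actions protects everyone, but enlarges the sets even when the model is correct. This leads to our question:

> *Can one collection of counterfactual prediction sets protect every risk-averse agent without paying for a Bonferroni correction?*

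### 1.2 Preview of results

We give a procedure $n$ observations from a randomized experiment and a collection of base sets from an arbitrary model. It must provide policy-coupled coverage at level $\alpha$ for every distribution and every utility in a class. We call this *shared coverage*.

We then ask for the largest $\beta$ such that, whenever the base sets are correct at level $\beta$, every agent does almost as well with the published sets as with the base sets. The value $\beta=\alpha$ means that nothing is lost. Bonferroni gives $\beta=\alpha/K$. The answers below are worst-case over the base sets.

| Guarantee and class | Resources | Best level | Result |
|---|---|---|---|
| Coverage under all policies | arbitrarily large $n$ | $\alpha/K$ | Proposition 1 |
| Shared, $d$ categories | $K/\alpha\ll n\ll Kd/\alpha$ | order $\alpha/K$ | Theorem 2 |
| Shared, $d$ parameters | $n\gg Kd/\alpha$, unlimited time | $\alpha$ | Theorem 4 |
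| Shared, $d$ parameters | $n\le d^\kappa$, polynomial time | $(1+O(\alpha))\,\alpha/K$ | Theorem 3 |
| Shared, all monotone utilities | polynomial time for fixed $K$ | $\alpha$ | Theorem 5 |

The table suppresses logarithms and takes $\alpha$ small. The fourth row is worst-case over the utility class and rests on a hardness assumption. The other rows are unconditional.

The lower bounds concern the utility objective itself. They hold for all randomized procedures, including those that add labels, delete labels, or report empty sets.

### 1.3 Related work

The closest work is Zheng and Jin (2026), whose coverage notions and objective we adopt. It builds on the single-outcome theory of Kiyani et al. (2025), which Wang and Dobriban (2026) extend to expected loss and Zhu et al. (2026) to action-conditional guarantees. These methods are designed for a specified utility. Lei and Candès (2021) cover each potential outcome marginally, and Jin and Ren (2025) treat a known selection rule. Protection against unknown selection rules is the aim of Berk et al. (2013) in regression.

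For risk-neutral agents, the analogous goals are decision calibration (Zhao et al., 2021) and performative omniprediction (Kim and Perdomo, 2023). Gopalan, Hu and Rothblum (2024) prove that *auditing* decision calibration is computationally hard. Tang et al. (2025) prove an $\Omega(\sqrt d)$ sample bound for auditing it. A lower bound for auditing would not settle our question, because a procedure can edit its sets so that there is less to audit. Theorem 5 does exactly this. Our lower bounds allow all such edits, are linear in $d$, and identify the coverage level at which the obstruction begins.

Several proof devices come from earlier work:

- Proposition 1 uses the no-repeated-features argument of Barber et al. (2021). See Tao, Zhou and Yang (2026) and Tibshirani, Barber and Ramdas (2026) for related impossibility results.
- Theorem 2 uses the second-moment method for planted models, as in Mossel, Neeman and Sly (2015).
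- Theorem 3 uses Daniely's (2016) low-degree representation of parity on typical inputs. Its categorical part isolates one satisfying pattern of a local predicate, in the spirit of Daniely and Vardi (2021).
- Rounding forecasts to limit the number of best-response rules, as in Theorem 5, appears in Roth and Shi (2024).

## 2 A decision-theoretic framework for shared prediction sets

Let $\mathcal A=[K]$ with $K\ge2$, and let $P$ be a distribution of $(X,\{Y(a)\}_{a\in\mathcal A})$. We observe $n$ i.i.d. triples $(X_i,A_i,Y_i)$. The action $A_i$ is uniform and independent of the unit's features and potential outcomes, and $Y_i=Y_i(A_i)$. An independent test unit is written without a subscript.

### 2.1 Menus and set-based actions

A *menu* is a tuple $C=(C_1,\dots,C_K)$ of subsets of $\mathcal Y$. An agent with utility $u:\mathcal A\times\mathcal Y\to[0,1]$ chooses an action and obtains a utility certificate by

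$$
\pi_u(C)=\arg\max_a\inf_{y\in C_a}u(a,y),\qquad \nu_u(C)=\max_a\inf_{y\in C_a}u(a,y).
$$

Ties go to the smallest index. Following Zheng and Jin, the infimum over an empty set is the utility bound, here $1$.

We study two kinds of utility classes.

**Index classes.** Here $\mathcal Y$ is finite and $\phi:\mathcal A\times\mathcal Y\to\mathbb R^d$ is given. The class consists of all $u(a,y)=g(\langle w,\phi(a,y)\rangle)$ with $w\in\mathbb R^d$ and $g:\mathbb R\to(0,1)$ strictly increasing. The *categorical class* has $|\mathcal Y|=d$ and $\phi(a,y)$ equal to the indicator vector of $y$. It consists of all $(0,1)$-valued utilities that depend only on the outcome. Lower bounds for it also apply to the class of all utilities on $\mathcal A\times\mathcal Y$.

**The monotone class.** Here $\mathcal Y=\mathbb R$, and each $u(a,\cdot)$ is an arbitrary nondecreasing function.

### 2.2 Which guarantee makes a menu safe to share?

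A *procedure* maps the data, the test feature $X$, and an independent seed to a menu $\hat C$. It has **shared coverage** for a class $\mathcal U$ if

$$
\mathbb P_P\big(Y(\pi_u(\hat C))\notin\hat C_{\pi_u(\hat C)}\big)\le\alpha\qquad\text{for all }P\text{ and all }u\in\mathcal U. \tag{1}
$$

Each agent's realized utility is then at least $\nu_u(\hat C)$ with probability $1-\alpha$.

The procedure has **universal coverage** if (1) holds with $\pi_u(\hat C)$ replaced by an arbitrary measurable policy $\pi(X,\hat C)$. This is a finite-sample counterpart of the randomized universal-coverage constraint of Zheng and Jin.

### 2.3 Regret against correct sets

The menu $(\mathcal Y,\dots,\mathcal Y)$ always satisfies (1), so we need a measure of usefulness. The optimal sets of different agents generally differ. We therefore compare with a fixed *base menu* $B(x)$, which is known to the procedure. Let

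$$
\mathcal P_\beta=\Big\{P:\ \mathbb E_P\big[\max_aP(Y(a)\notin B_a(X)\mid X)\big]\le\beta\Big\}
$$

be the distributions under which $B$ has miscoverage at most $\beta$ for every policy. For $\beta=\alpha$, this is the constraint of the program RA-CPO-2 of Zheng and Jin, and their optimal sets satisfy it. Define

$$
\mathrm{Reg}_\beta(\hat C)=\sup_{P\in\mathcal P_\beta}\ \sup_{u\in\mathcal U}\ \mathbb E_P\big[\nu_u(B(X))-\nu_u(\hat C)\big].
$$

Regret is nondecreasing in $\beta$. A forecaster who knew that $P\in\mathcal P_\alpha$ could publish $B$ and incur none.

## 3 Optimal shared prediction sets and the Bonferroni barrier

Our reference point is a Bonferroni procedure, given in Section 4. It runs in linear time, has universal coverage, and satisfies

$$
\mathrm{Reg}_\beta\le\Big(1-\frac{\alpha}{K\beta}\Big)_++4\sqrt{\frac K{\alpha n}}. \tag{2}
$$

Its regret thus vanishes at level $\alpha/K$. We now ask when a higher level is attainable.

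### 3.1 Universal coverage costs exactly the Bonferroni factor

**Proposition 1.** *Let $\alpha/K\le\beta\le1/K$. For the categorical class with $d=K+1$, there is a base menu such that, for every $n$, every procedure with universal coverage satisfies*

$$
\mathrm{Reg}_\beta\ge1-\frac\alpha{K\beta}.
$$

The proof is in Appendix A.2. The bound matches (2) as $n\to\infty$. Any improvement must therefore exploit the fact that the agents act through the sets.

### 3.2 The sample size needed to improve on Bonferroni

**Theorem 2 (Statistical barrier).** *Consider the categorical class with $d$ labels.*

*(a) There is an absolute constant $c>0$ with the following property. If $K\ge8$ and*

$$
\alpha\le\frac c{\log K},\qquad d\ge\frac{\log^2K}c,\qquad n\le\frac{c\,Kd}{\alpha\log^2K},
$$

*then, for some base menu, every procedure with shared coverage has $\mathrm{Reg}_{8\alpha/K}\ge1/25$.*

*(b) For every $K\ge2$ and $\varepsilon\in(0,1]$ there is $c=c(K,\varepsilon)>0$ with the following property. If $\alpha\le c$, $d\ge1/c$ and $n\le cd/\alpha$, then, for some base menu, every procedure with shared coverage has $\mathrm{Reg}_{(1+\varepsilon)\alpha/K}\ge c$.*

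The proof is in Appendix A.3. Theorem 4 below gives $\mathrm{Reg}_\alpha\to0$ once $n\gg Kd\log(Kd)/\alpha$. The attainable level therefore rises from order $\alpha/K$ to $\alpha$ while the sample size grows only by logarithmic factors.

In the hard alternative, failures concentrate on the sets that one hidden agent finds attractive. We add failures on the sets that this agent finds least attractive, in just the proportion that removes the signal from each individual label. This cancellation keeps the agent hidden up to a sample size linear in $d$.

### 3.3 The barrier for polynomial-time procedures

A *noisy $k$-XOR sample* with secret $s\in\{\pm1\}^N$ is a pair $(I,b)$. The tuple $I$ consists of $k$ distinct uniformly random indices in $[N]$. The sign $b$ equals $\prod_{i\in I}s_i$, flipped with probability $\eta$. In a *null sample*, $b$ is an independent uniform sign.

**Assumption (sparse LPN).** *There is $c_0>0$ such that the following holds for all sufficiently large $k$ and all $\eta\in(0,1/2)$. As $N\to\infty$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $\lfloor N^{c_0k}\rfloor$ independent noisy samples with a common uniform secret from as many null samples.*

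Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). Known polynomial-time algorithms need about $N^{k/2}$ samples. See Feldman, Perkins and Vempala (2015) and Daniely (2016) for evidence.

In the next theorem, $K$ is fixed, $\alpha$ and $\beta$ are fixed rational numbers, and $d\to\infty$. A procedure is *efficient* if it runs in time polynomial in $n$, $d$ and $|\mathcal Y|$, of any degree.

**Theorem 3 (Computational barrier).** *Assume sparse LPN, and fix an exponent $\kappa\ge1$.*

*(a) Let $K\ge2$ and $\alpha/K<\beta\le1/K$. There is a sequence of efficiently computable index classes and base menus, with $|\mathcal Y|$ polynomial in $d$, such that every efficient procedure with shared coverage and $n\le d^\kappa$ satisfies*

$$
\liminf_{d\to\infty}\mathrm{Reg}_\beta\ \ge\ \frac15\Big(1-\frac\alpha{K\beta}\Big)-\alpha.
$$

*If $\beta=\alpha$, then also $\liminf_{d\to\infty}\mathrm{Reg}_\alpha\ge1-5K^{-1/3}$.*

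*(b) There is $c_\kappa>0$ such that, for all $K\ge2$ and $\alpha\le c_\kappa$, the categorical class admits base menus on which every such procedure satisfies*

$$
\liminf_{d\to\infty}\mathrm{Reg}_{\alpha/(c_\kappa K)}\ge c_\kappa.
$$

The proof is in Appendix A.4. For $\alpha<1/6$, part (a) excludes vanishing regret at every level above $\alpha/(K(1-5\alpha))$. With many actions and $\alpha\le1/K$, some agent loses nearly its entire certificate. On the same instances, a procedure with unlimited time has vanishing regret at level $\alpha$ once $n\gg d\log d$.

**Summary of theoretical results.** For one utility in the population, universal and policy-coupled coverage have the same value. For shared sets built from data, they separate. Universal coverage costs the factor $K$ at every sample size. Shared coverage escapes that cost after about $Kd/\alpha$ observations, but under sparse LPN no efficient procedure does so in general.

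## 4 Constructing shared prediction sets

Let $\Pi$ be a finite collection of maps from menus to actions. We require that every $\pi_u$, $u\in\mathcal U$, agree with some member of $\Pi$ on the range of $B$.

> **Algorithm 1: Audit and release**
>
> 1. For each $\pi\in\Pi$, count its logged failures, $M_\pi=\#\{i:\ A_i=\pi(B(X_i)),\ Y_i\notin B_{A_i}(X_i)\}$.
> 2. Set $M=\max_{\pi\in\Pi}M_\pi$ and $\hat p=\min\Big\{1,\dfrac{\alpha(n+1)}{K(M+1)}\Big\}$.
> 3. Output $B(X)$ with probability $\hat p$, and $(\mathcal Y,\dots,\mathcal Y)$ otherwise.

The *Bonferroni procedure* replaces $M$ by the total count $\#\{i:Y_i\notin B_{A_i}(X_i)\}$.

**Theorem 4.** *The Bonferroni procedure has universal coverage and satisfies (2). Algorithm 1 has shared coverage for every $n$, and*

$$
\mathrm{Reg}_\alpha\le4\sqrt{\frac{K\log(1+|\Pi|)}{\alpha n}}.
$$

*For an index class, $\Pi$ can be chosen so that $\mathrm{Reg}_\alpha\le6\sqrt{Kd\log(K|\mathcal Y|)/(\alpha n)}$.*

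The proof is in Appendix A.5. The maximization in Step 2 is the expensive part.

**Remark (The loss comes from the interface).** Suppose the forecaster publishes $n$ and the list of pairs $(B(X_i),A_i)$ on which the base sets failed. Each agent can then run Algorithm 1 with $\Pi=\{\pi_u\}$. This takes linear time and has regret at most $4\sqrt{K/(\alpha n)}$, whatever the dimension. The losses in Theorems 2 and 3 thus come from requiring everyone to act on the same sets.

**Ordered outcomes.** The monotone class is infinite-dimensional, yet it admits an efficient solution. Suppose that $B_a(x)$ is a nonempty closed interval with left endpoint $L_a(x)$, and fix an integer $1\le m\le n/2$.

1. Set aside $m-1$ units. For each action $a$, form a grid from $-\infty$ and their values of $L_a$.
2. Enlarge $B_a(x)$ by rounding its left endpoint down to this grid.
3. Run Algorithm 1 on the enlarged menu with the remaining units.

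**Theorem 5.** *With $\Pi$ chosen as in Appendix A.6, this procedure has shared coverage for the monotone class. It runs in time $O(nK^2(m+1)^K)$ and satisfies*

$$
\mathrm{Reg}_\alpha\le\frac Km+6K\sqrt{\frac{m\log K}{\alpha n}}.
$$

*Taking $m\asymp(\alpha n/\log K)^{1/3}$ gives $\mathrm{Reg}_\alpha=O\big(K(\log K/(\alpha n))^{1/3}\big)$.*

No smoothness of the utilities or of the distribution is needed. The proof is in Appendix A.6.

## Discussion

Whether counterfactual prediction sets can be shared without loss depends on how much their users may disagree. If all agents prefer larger outcomes, a single efficient calibration serves them all when $K$ is fixed. If they may rank outcomes differently, the Bonferroni correction is necessary below a sharp sample threshold and, under sparse LPN, for efficient procedures well above it.

Some gaps remain. The threshold is determined only up to logarithms, and the lower bounds for shared coverage need small $\alpha$. For categorical outcomes, the constant in the computational bound depends on the sample exponent. For the class of all action-dependent utilities on $\mathcal Y$, our bounds place the threshold between $K|\mathcal Y|/\alpha$ and $K^2|\mathcal Y|/\alpha$. We do not claim that the rate in Theorem 5 is optimal.

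## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*, 10(2).

Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics*, 41(2).

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.

Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Feldman, V., Perkins, W., and Vempala, S. (2015). On the complexity of random satisfiability problems with planted solutions. *STOC*.

Gopalan, P., Hu, L., and Rothblum, G. N. (2024). On computationally efficient multi-class calibration. arXiv:2402.07821.

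Jin, Y. and Ren, Z. (2025). Confidence on the focal: Conformal prediction with selection-conditional coverage. *JRSS B*.

Kim, M. P. and Perdomo, J. C. (2023). Making decisions under outcome performativity. *ITCS*.

Kiyani, S., Pappas, G., Roth, A., and Hassani, H. (2025). Decision theoretic foundations for conformal prediction: Optimal uncertainty quantification for risk-averse agents. arXiv:2502.02561.

Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS B*, 83(5).

Mossel, E., Neeman, J., and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162.

Roth, A. and Shi, M. (2024). Forecasting for swap regret for all downstream agents. *EC*.

Tang, J., Wu, J., Wu, Z. S., and Zhang, J. (2025). Dimension-free decision calibration for nonlinear loss functions. arXiv:2504.15615.

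Tao, C., Zhou, Z., and Yang, Y. (2026). Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051.

Tibshirani, R. J., Barber, R. F., and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310.

Wang, T. and Dobriban, E. (2026). Optimal decision-making based on prediction sets. arXiv:2602.00989.

Zhao, S., Kim, M. P., Sahoo, R., Ma, T., and Ermon, S. (2021). Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*.

Zheng, Y. and Jin, Y. (2026). Prediction sets for counterfactual decisions: Coverage, optimality, and conformal prediction. arXiv:2607.02206.

Zhu, Z., Kiyani, S., Pappas, G., and Hassani, H. (2026). Conformal risk-averse decision making with action conditional guarantee. arXiv:2606.05551.

## A Technical proofs

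### A.1 Common setup for the lower bounds

In all lower bounds, $\phi$ depends only on $y$, and $\mathcal Y$ contains a special *adverse label* $\bot$. Call a set $G\subseteq\mathcal Y\setminus\{\bot\}$ *realizable* if $G=\{y:\langle w,\phi(y)\rangle>0\}$ for some $w$. A menu $C$ *serves* $G$ if $C_a\subseteq G$ for some $a$.

Since $\mathcal Y$ is finite, a steep $g$ gives a utility in the class that is arbitrarily close to $\mathbf 1_G$. Whenever a menu serves $G$, this agent chooses an action whose set lies in $G$. Its certificate is arbitrarily close to the indicator of being served. Hence, for every $P\in\mathcal P_\beta$ and realizable $G$,

$$
\mathrm{Reg}_\beta\ge\mathbb P_P(B(X)\text{ serves }G)-\mathbb P_P(\hat C\text{ serves }G). \tag{3}
$$

For Theorems 2 and 3, the feature is a tuple $X=(S_1,\dots,S_K)$ of *cores*, each an $\ell$-element subset of $\mathcal Y\setminus\{\bot\}$. The base menu is $B_a(X)=S_a$. Given $X$ and possibly a latent variable, $Y(a)$ equals $\bot$ with some probability $t_a$ and is otherwise uniform on $S_a$. We repeatedly use the following fact.

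> **(F)** If the set for action $a$ excludes $\bot$, its conditional miscoverage is at least $t_a$. If it also omits a label of $S_a$, its conditional miscoverage is at least $t_a+(1-t_a)/\ell\ge1/\ell$.

Under the reference distribution $P_0$, the cores are i.i.d. from a law $\mu$ and $t_a=\beta$. Thus $P_0\in\mathcal P_\beta$. Define the *release rate*

$$
\rho=\frac1K\sum_a\mathbb P_0(\hat C_a\subseteq S_a).
$$

The next lemma shows that small regret forces $\rho$ to be near one. Lemmas 7 and 8 will show that coverage forces it to be small.

**Lemma 6.** *Let $G$ be a random realizable set, independent of everything else. Suppose that, for every $X$, every $a$ and every $y\notin S_a$,*

$$
K\cdot\mathbb P_G\big(S_a\subseteq G,\ y\notin G,\ S_b\not\subseteq G\ \text{for all }b\ne a\big)\ge c_*-\omega_a(X),
$$

*where $\omega_a\ge0$ and $\mathbb E_0\,\omega_a(X)\le\zeta$. Then every procedure with shared coverage satisfies*

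$$
\mathrm{Reg}_\beta\ge c_*(1-\rho)-\zeta-\ell\alpha.
$$

*For the categorical class, put $\gamma=(2K)^{-1/\ell}$ and $\xi=\mathbb E\,\gamma^{-|S\cap S'|}-1$, where $S,S'\sim\mu$ are independent. Then*

$$
\mathrm{Reg}_\beta\ge\frac{1-\gamma}4(1-\rho-\xi)-\ell\alpha. \tag{4}
$$

*Proof.* Work under $P_0$. Let $H$ be the event that $S_a\subseteq\hat C_a\subseteq G$ for some $a$. If $\hat C$ serves $G$ and $H$ fails, the agent's chosen set omits both $\bot$ and a core label. By (1) and (F), this has probability at most $\ell\alpha$. Averaging (3) over $G$ gives

$$
\mathrm{Reg}_\beta\ge\mathbb P(B(X)\text{ serves }G)-\mathbb P(H)-\ell\alpha. \tag{5}
$$

The event $H$ implies that $B(X)$ serves $G$. When $\hat C_a\not\subseteq S_a$, let $y_a$ be the first label in $\hat C_a\setminus S_a$. The $K$ events

$$
\{\hat C_a\not\subseteq S_a,\ S_a\subseteq G,\ y_a\notin G,\ S_b\not\subseteq G\text{ for all }b\ne a\}
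$$

are disjoint. On each of them, $B(X)$ serves $G$ and $H$ fails. Since $G$ is independent of $(X,\hat C)$, their probabilities sum to at least $c_*(1-\rho)-\zeta$. This proves the first claim.

For (4), let $G$ contain each label other than $\bot$ independently with probability $\gamma$. The event $\{S_a\subseteq G,\ y\notin G\}$ has probability at least $(1-\gamma)/(2K)$. Given this event, $S_b\subseteq G$ has probability at most $\gamma^{-|S_a\cap S_b|}/(2K)$. By a union bound, the hypothesis holds with

$$
c_*=\frac{1-\gamma}4,\qquad\omega_a=\frac{1-\gamma}{4K}\sum_{b\ne a}\big(\gamma^{-|S_a\cap S_b|}-1\big).\qquad\square
$$

### A.2 Proof of Proposition 1

Let $\mathcal Y=\{\bot,1,\dots,K\}$, let $X$ be uniform on $[0,1]$, and let $B_a(x)=\{a\}$. Under $P_0$, let $Y(a)$ equal $\bot$ with probability $\beta$ and $a$ otherwise, independently of $X$.

Partition $[0,1]$ into $J$ equal cells, and give each cell an independent uniform action. Write $\sigma(x)$ for the action of the cell containing $x$. Under $P_\sigma$, let $Y(a)$ equal $\bot$ with probability $K\beta\,\mathbf 1\{a=\sigma(X)\}$ and $a$ otherwise.

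As $J\to\infty$, the $n+1$ features fall in distinct cells with probability tending to one. Given this event and averaging over $\sigma$, the data and $X$ have the same law as under $P_0$, and $\sigma(X)$ is uniform and independent of them.

Let $E$ be the event that some $\hat C_a$ is empty. Consider the policy that chooses an empty set on $E$ and chooses $\sigma(X)$ otherwise. Apply universal coverage under $P_\sigma$, average over $\sigma$, and let $J\to\infty$. This gives

$$
\alpha\ge\mathbb P_0(E)+\beta\sum_a\mathbb P_0(E^c,\ \bot\notin\hat C_a).
$$

On $E^c$, each set $\hat C_a$ is contained in at most one singleton $\{j\}$ with $j\in[K]$, and only if it excludes $\bot$. Since $K\beta\le1$,

$$
\frac1K\sum_{j=1}^K\mathbb P_0(\hat C\text{ serves }\{j\})\le\mathbb P_0(E)+\frac1K\sum_a\mathbb P_0(E^c,\ \bot\notin\hat C_a)\le\frac\alpha{K\beta}.
$$

The base menu serves every $\{j\}$, so (3) completes the proof. $\square$

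### A.3 Proof of Theorem 2

**Construction.** Fix integers $q,\ell\ge2$, and suppose that $N=\lfloor(d-1)/(q\ell)\rfloor\ge1$. Index $q\ell N$ of the non-adverse labels by $(j,i,b)\in[\ell]\times[N]\times[q]$. The labels with first coordinate $j$ form *pool $j$*. Under $\mu$, a core contains one uniform label from each pool, independently.

For $\sigma\in[q]^{\ell\times N}$, call $(j,i,b)$ *bad* if $b=\sigma_{ji}$ and *good* otherwise. Let $G_\sigma$ be the set of good labels. For every $\sigma$, a core lies in $G_\sigma$ with probability $p=(1-1/q)^\ell$. Define

$$
f_\sigma(S)=\frac{1-1/q}p\,\mathbf 1\{\text{all labels of }S\text{ are good}\}+q^{\ell-1}\,\mathbf 1\{\text{all labels of }S\text{ are bad}\}.
$$

This is the density, with respect to $\mu$, of the following experiment. Draw a type $\chi$, which is bad with probability $1/q$, and then draw a uniform label of type $\chi$ from each pool. In particular, $\mathbb E_\mu f_\sigma=1$ and $f_\sigma\le q^{\ell-1}$.

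Under $P_\sigma$, the cores are i.i.d. from $\mu$ and $t_a=\beta f_\sigma(S_a)$.

**Lemma 7.** *If $\beta q^{\ell-1}\le1/\ell$, every procedure with shared coverage satisfies*

$$
\rho\le\frac q{q-1}\cdot\frac\alpha{K\beta}+\frac{Kp}2+\tau,\qquad\tau=\ell q\sqrt{\frac{2(n\beta+1)}{\ell N}}.
$$

*Proof.* Let $\sigma$ be uniform. Let $Q_a$ be the law of the data and $X$ under $P_\sigma$, conditioned on $S_a\subseteq G_\sigma$ for the test unit and averaged over $\sigma$. Steps 2 and 3 show that $Q_a$ is within total variation distance $\tau$ of the corresponding law under $P_0$.

**Step 1: Coverage limits the release rate.** Suppose that $\hat C$ serves $G_\sigma$. The chosen set then excludes $\bot$. If it contains its core, that core is all good and the adverse probability is $\beta(1-1/q)/p$. Otherwise, (F) gives miscoverage at least $1/\ell\ge\beta(1-1/q)/p$. By (1),

$$
\mathbb P_\sigma(\hat C\text{ serves }G_\sigma)\le\frac q{q-1}\cdot\frac{\alpha p}\beta.
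$$

On the other hand, inclusion–exclusion gives

$$
\mathbb P_\sigma(\hat C\text{ serves }G_\sigma)\ge\sum_a\mathbb P_\sigma(\hat C_a\subseteq S_a\subseteq G_\sigma)-\binom K2p^2.
$$

Averaged over $\sigma$, the sum equals $p\sum_aQ_a(\hat C_a\subseteq S_a)$, which is at least $Kp(\rho-\tau)$. Dividing by $Kp$ proves the lemma, given the total variation bound.

**Step 2: One-observation second moments.** The logged actions and the indicators $\mathbf 1\{Y_i=\bot\}$ have the same law under $P_0$ and under every $P_\sigma$. Condition on them, and let $T$ be the number of adverse outcomes. Write $S^i$ for the core of the logged action of unit $i$. The conditional likelihood ratio of $Q_a$ with respect to $P_0$ is

$$
\mathcal L=\mathbb E_\sigma\Bigg[\frac{\mathbf 1\{S_a\subseteq G_\sigma\}}p\prod_{i:Y_i=\bot}f_\sigma(S^i)\prod_{i:Y_i\ne\bot}\frac{1-\beta f_\sigma(S^i)}{1-\beta}\Bigg].
$$

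For independent $\sigma,\sigma'$, set

$$
r_j=\frac1N\sum_{i=1}^N\frac{q\,\mathbf 1\{\sigma_{ji}=\sigma'_{ji}\}-1}{q-1},\qquad r=\frac1\ell\sum_{j=1}^\ell r_j.
$$

Let $\psi(\text{bad})=\sqrt{q-1}$ and $\psi(\text{good})=-1/\sqrt{q-1}$. A uniform label from pool $j$ has types $(\chi,\chi')$ under $(\sigma,\sigma')$ with probability

$$
\mathbb P(\chi)\,\mathbb P(\chi')\,\big(1+r_j\psi(\chi)\psi(\chi')\big).
$$

Let $W=\psi(\chi)\psi(\chi')$ for independent types, so that $\mathbb EW=0$ and $|W|\le q-1$. The factors $1+r_jW$ are nonnegative. The AM–GM inequality and Hoeffding's lemma give

$$
\mathbb E_\mu[f_\sigma f_{\sigma'}]=\mathbb E_W\prod_j(1+r_jW)\le\mathbb E_W(1+rW)^\ell\le e^{\ell^2(q-1)^2r^2/2}. \tag{6}
$$

Moreover,

$$
\mathbb E_W(1+rW)^\ell-1=\sum_{j\ge2}\binom\ell j(\mathbb E\psi^j)^2r^j.
$$

These coefficients are nonnegative, and their sum is $\mathbb E_\mu f_\sigma^2-1\le q^{\ell-1}$. As $|r|\le1$, we obtain $\mathbb E_\mu[f_\sigma f_{\sigma'}]-1\le q^{\ell-1}r^2$. Since $\beta\le\beta q^{\ell-1}\le1/2$,

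$$
\mathbb E_\mu\frac{(1-\beta f_\sigma)(1-\beta f_{\sigma'})}{(1-\beta)^2}=1+\frac{\beta^2\,(\mathbb E_\mu[f_\sigma f_{\sigma'}]-1)}{(1-\beta)^2}\le e^{2\beta r^2}. \tag{7}
$$

Finally, the test core contributes

$$
\frac{\mu(S\subseteq G_\sigma\cap G_{\sigma'})}{p^2}=\prod_j\Big(1+\frac{r_j}{q-1}\Big)\le e^{\ell r/(q-1)}. \tag{8}
$$

**Step 3: Total variation.** Put $\lambda=T\ell^2(q-1)^2+4n\beta$, $z=\ell/(q-1)$ and $D=\ell N$. By (6)–(8), conditionally on the actions and indicators,

$$
\mathbb E_0\mathcal L^2\le\mathbb E\,e^{\lambda r^2/2+zr}.
$$

The variable $r$ is an average of $D$ independent centered variables, each with range at most $2$. Thus $\mathbb Ee^{tr}\le e^{t^2/(2D)}$ for all real $t$. Write $e^{\lambda r^2/2}=\mathbb E_Ze^{\sqrt\lambda Zr}$ with $Z$ standard normal. For $\lambda<D$,

$$
\mathbb E_0\mathcal L^2\le\mathbb E_Z\,e^{(\sqrt\lambda Z+z)^2/(2D)}=\Big(1-\frac\lambda D\Big)^{-1/2}\exp\Big(\frac{z^2}{2(D-\lambda)}\Big).
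$$

Let $x=(\lambda+\ell^2)/D$. If $x\le1/2$, the right side is at most $e^x\le1+2x$. The conditional total variation distance is then at most $\sqrt{2x}$, and this bound is trivial when $x>1/2$.

Since $\mathbb ET=n\beta$ and $\ell^2(q-1)^2+4\le\ell^2q^2$, we have $\mathbb Ex\le\ell^2q^2(n\beta+1)/D$. Jensen's inequality bounds the unconditional distance by $\tau$. $\square$

**Proof of Theorem 2.** For this law $\mu$,

$$
\xi=\Big(1+\frac{1/\gamma-1}{qN}\Big)^\ell-1\le e^{\ell/(\gamma qN)}-1.
$$

*Part (a).* Take $q=2$, $\ell=\lceil\log_2(2K)\rceil\ge4$ and $\beta=8\alpha/K$. Then $2K\le2^\ell<4K$. It follows that $Kp\le1/2$, that $1/2\le\gamma\le2^{-3/4}$, and that $\beta2^{\ell-1}\le16\alpha$. The last quantity is at most $1/\ell$ for small $c$.

Lemma 7 gives $\rho\le1/2+\tau$. Under the hypotheses, $\tau=O(\sqrt c)$, $\xi=O(c)$ and $\ell\alpha=O(c)$, with absolute implied constants. For small $c$, (4) gives

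$$
\mathrm{Reg}_\beta\ge\tfrac1{10}\big(\tfrac12-\tau-\xi\big)-\ell\alpha\ge\tfrac1{25}.
$$

*Part (b).* Take $\beta=(1+\varepsilon)\alpha/K$, and put $\Delta=\varepsilon/(1+\varepsilon)$. Choose $q$ with $1/(q-1)\le\Delta/4$, and then $\ell$ with $Kp/2\le\Delta/4$. These choices depend only on $K$ and $\varepsilon$.

For small $c$, we have $\beta q^{\ell-1}\le1/\ell$, $\tau+\xi\le\Delta/4$ and $\ell\alpha\le(1-\gamma)\Delta/32$. Lemma 7 gives $1-\rho\ge\Delta/2-\tau$. By (4), $\mathrm{Reg}_\beta\ge(1-\gamma)\Delta/32$. This is at least $c$ after decreasing $c$ if necessary. $\square$

### A.4 Proof of Theorem 3

Let $\Gamma$ be an efficient randomized map from pairs $(I,b)$ to cores of size $\ell$. Let $\mu$ be the law of its output on a null sample. From $K$ samples $(I_a,b_a)$, build one unit as follows. Draw a uniform latent action $a^*$, and set

$$
S_{a^*}=\Gamma(I_{a^*},b_{a^*}),\qquad S_a=\Gamma(I_a,-b_a)\ \ (a\ne a^*),\qquad t_a=K\beta\,\mathbf 1\{a=a^*\}.
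$$

**Lemma 8.** *Assume sparse LPN with $k$ sufficiently large. Suppose that $K\beta\le1/\ell$, that $K(n+1)\le N^{c_0k}$, and that $d$ and $|\mathcal Y|$ are polynomial in $N$. Suppose also that there are realizable sets $G_s$ such that, for noisy samples with a uniform secret $s$, the event*

$$
E=\{S_{a^*}\subseteq G_s,\ S_a\not\subseteq G_s\text{ for all }a\ne a^*\}
$$

*has probability at least $\theta$. Then every efficient procedure with shared coverage satisfies*

$$
\rho\le1-\theta+\frac\alpha{K\beta}+o(1).
$$

*Proof.* Consider the following polynomial-time test. Build $n+1$ units from the input samples. Draw logged actions and outcomes for the first $n$, and run the procedure with the last as test unit. Accept if $\hat C_{a^*}\subseteq S_{a^*}$ for that unit.

On null samples, the cores are i.i.d. from $\mu$ and independent of the latent actions. The data and test feature therefore have their $P_0$ law, and the test unit's $a^*$ is independent of them. The acceptance probability is $\rho$.

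On noisy samples with a fixed secret $s$, the units are i.i.d. from some distribution $P_s$, to which (1) applies. If the test accepts and $E$ holds for the test unit, then $\hat C$ serves $G_s$. The agent's chosen set thus lies in $G_s$.

If the chosen action is $a^*$, its conditional miscoverage is at least $K\beta$. Otherwise the chosen set omits a core label, and (F) gives at least $1/\ell\ge K\beta$. Hence $\mathbb P(\text{accept},E)\le\alpha/(K\beta)$, and the acceptance probability is at most $1-\theta+\alpha/(K\beta)$. By the assumption, the two acceptance probabilities differ by $o(1)$. $\square$

**Proof of part (a).** Let $\mathcal Y$ consist of $\bot$ and all pairs $(I,b)$. Take $\Gamma(I,b)=\{(I,b)\}$, so that $\ell=1$. Regard a pair as a vector of attributes $y_0=b$ and $(y_1,\dots,y_k)=I$.

Put $R=\lceil k^{2/3}\rceil$. Let $\phi$ list the indicator of $\bot$ and the indicators of all value patterns on all sets of $R$ attributes. Then

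$$
N^R\le d\le1+2^{k+1}N^R,\qquad|\mathcal Y|\le1+2N^k.
$$

Thus $|\mathcal Y|$ is polynomial in $d$. For large $k$ we have $\kappa R<c_0k$, so $n\le d^\kappa$ meets the sample bound in Lemma 8 for large $N$.

**Step 1: Parities are nearly realizable.** This step follows Daniely (2016). For $z\in\{\pm1\}^{k+1}$, the product $\prod_jz_j$ is determined by $\sum_jz_j$. At most $R+1$ possible values of this sum lie in $[-R,R]$. Hence some polynomial $F$ of degree at most $R$ satisfies

$$
F\Big(\sum_jz_j\Big)=\prod_jz_j\qquad\text{whenever }\Big|\sum_jz_j\Big|\le R.
$$

If $z_1,\dots,z_k$ are independent uniform signs, Hoeffding's inequality shows that this identity fails with probability at most $\epsilon_k=2e^{-R^2/(2k)}$. This tends to zero as $k\to\infty$.

If each $z_j$ is a function of $y_j$, then $F(\sum_jz_j)$ is a sum of terms involving at most $R$ attributes each. It is therefore linear in $\phi$, and its value at $\bot$ can be set freely.

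**Step 2: The hidden agent.** The set

$$
G_s=\Big\{(I,b):F\Big(b+\sum_{i\in I}s_i\Big)>0\Big\}
$$

is realizable. The event $E$ holds if none of the $K$ samples is flipped by noise and the identity in Step 1 holds for all $K$ cores. Thus $\theta\ge1-K(\eta+\epsilon_k)$, and Lemma 8 yields

$$
\rho\le\frac\alpha{K\beta}+K(\eta+\epsilon_k)+o(1). \tag{9}
$$

**Step 3: An agent who loses.** Fix an integer $J\ge1$. For $h\in[J]$ and $0\le j\le k$, let $z_j^h$ assign independent uniform signs to the values of attribute $j$. Define

$$
G^\circ=\Big\{y\ne\bot:\prod_jz_j^h(y_j)=1\text{ for all }h\Big\},
$$

$$
G=\Big\{y\ne\bot:\sum_hF\Big(\sum_jz^h_j(y_j)\Big)>J-1\Big\}.
$$

Two distinct non-adverse labels differ in some attribute. Their memberships in $G^\circ$ are therefore independent, each with probability $p=2^{-J}$. The set $G$ is realizable, and any fixed label lies in $G\triangle G^\circ$ with probability at most $J\epsilon_k$. Put $v=Kp$.

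Suppose that the cores are distinct, which fails with probability $o(1)$ under $P_0$. By pairwise independence and a union bound, the event in Lemma 6 has probability at least $p-Kp^2$ for $G^\circ$. That event involves at most $K+1$ labels. Lemma 6 therefore applies to $G$ with

$$
c_*=v(1-v)-K(K+1)J\epsilon_k,\qquad\omega_a=\mathbf 1\{\text{the cores are not distinct}\}.
$$

Choose $J$ so that $v\in[1/3,2/3]$. Then $v(1-v)\ge2/9>1/5$. Combining Lemma 6 with (9), and taking $k$ large and $\eta$ small, proves the first bound.

**Step 4: The case $\beta=\alpha$.** Choose $J$ instead so that $K^{1/3}/2<v\le K^{1/3}$. For distinct cores, Chebyshev's inequality shows that $B(X)$ serves $G^\circ$ with probability at least $1-1/v$.

Given $(X,\hat C)$, the event $S_a\subseteq\hat C_a\subseteq G^\circ$ has probability at most $p$ when $\hat C_a\subseteq S_a$. Otherwise it requires two specified distinct labels to lie in $G^\circ$, which has probability at most $p^2$. These bounds involve at most $2K$ labels, so they transfer to $G$ with error $O(KJ\epsilon_k)$. By (5),

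$$
\mathrm{Reg}_\alpha\ge1-\frac1v-v\rho-\frac{v^2}K-\alpha-O(KJ\epsilon_k)-o(1).
$$

Now use (9) and $\alpha\le1/K$. Up to terms that can be made arbitrarily small, the right side is at least $1-3K^{-1/3}-K^{-2/3}-K^{-1}$. This strictly exceeds $1-5K^{-1/3}$. $\square$

**Proof of part (b).** Let $N=\lfloor(d-1)/2\rfloor$, and index $2N$ of the non-adverse labels by $[N]\times\{\pm1\}$. Fix $k>\kappa/c_0$ large enough for the assumption, and take $\eta=1/(2K)$. For $I=(i_1,\dots,i_k)$, let

$$
\Gamma(I,b)=\{(i_1,b_1),\dots,(i_k,b_k)\},
$$

where the signs are uniform subject to $\prod_jb_j=b$. Thus $\ell=k$. Let $G_s=\{(i,s_i):i\in[N]\}$.

The core $\Gamma(I,b)$ lies in $G_s$ with probability $2^{1-k}$ if $b=\prod_{i\in I}s_i$, and never otherwise. All $K$ samples of a unit are noiseless with probability at least $1/2$. Hence $\theta\ge2^{-k}$.

Take $\beta=2^{k+1}\alpha/K$. If $2^{k+1}\alpha\le1/k$, Lemma 8 gives $1-\rho\ge2^{-k-1}-o(1)$. Two independent cores intersect with probability at most $k^2/N$, so $\xi=o(1)$. Since $\gamma\le4^{-1/k}$, (4) gives

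$$
\liminf_{d\to\infty}\mathrm{Reg}_\beta\ge(1-4^{-1/k})\,2^{-k-3}-k\alpha.
$$

Choose $c_\kappa\le2^{-k-1}/k$ small enough that the right side is at least $c_\kappa$ whenever $\alpha\le c_\kappa$. This choice does not depend on $K$. Monotonicity of regret in $\beta$ finishes the proof. $\square$

### A.5 Proof of Theorem 4

Put $h=\alpha(n+1)/K$.

**Step 1: Coverage.** Fix $u$, and let $\pi\in\Pi$ agree with $\pi_u$ on the range of $B$. Let $e$ be the miscoverage of $B$ under $\pi$. We may assume $e>0$. Then $M_\pi\sim\mathrm{Bin}(n,e/K)$, and

$$
\mathbb E\frac1{M_\pi+1}=\frac{1-(1-e/K)^{n+1}}{(n+1)e/K}\le\frac K{(n+1)e}.
$$

The output can fail only when $B(X)$ is released, and release is independent of the test unit. The miscoverage is thus

$$
e\,\mathbb E\hat p\le e\,h\,\mathbb E\frac1{M_\pi+1}\le\alpha.
$$

For the Bonferroni procedure, repeat the calculation with $e=\sum_aP(Y(a)\notin B_a(X))$. The total count is again $\mathrm{Bin}(n,e/K)$. The probability that any of the $K$ output sets fails is then at most $\alpha$, which gives universal coverage.

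**Step 2: Regret.** Certificates lie in $[0,1]$, so the loss of any agent is at most

$$
\mathbb E(1-\hat p)\le\frac{1+\mathbb E(M-h)_+}h.
$$

If $P\in\mathcal P_\alpha$, every $M_\pi$ is binomial with mean at most $h$. For $0<\lambda\le1$,

$$
\mathbb Ee^{\lambda(M_\pi-h)}\le e^{h(e^\lambda-1-\lambda)}\le e^{h\lambda^2}.
$$

Let $\Lambda=\log(1+|\Pi|)$. Jensen's inequality gives

$$
\mathbb E(M-h)_+\le\frac1\lambda\log\Big(1+\sum_\pi\mathbb Ee^{\lambda(M_\pi-h)}\Big)\le\frac\Lambda\lambda+h\lambda.
$$

If $\Lambda\le h$, take $\lambda=\sqrt{\Lambda/h}$. Since $\Lambda>1/2$,

$$
\mathbb E(1-\hat p)\le\frac1h+2\sqrt{\frac\Lambda h}\le4\sqrt{\frac\Lambda h}. \tag{10}
$$

If $\Lambda>h$, the bound $4\sqrt{\Lambda/h}$ holds trivially.

For the Bonferroni procedure and $P\in\mathcal P_\beta$, the count $M$ is binomial with mean at most $h'=\max\{h,\beta(n+1)\}$. Also $\hat p\ge(h/h')\min\{1,h'/(M+1)\}$. Applying (10) to this single count, with $h'$ in place of $h$, gives $\mathbb E(1-\hat p)\le1-h/h'+4/\sqrt h$. This implies (2).

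**Step 3: Counting rules.** In an index class, $\pi_u$ is determined by the weak ordering of the $m=K|\mathcal Y|$ numbers $\langle w,\phi(a,y)\rangle$. This ordering is a sign pattern of $H=\binom m2$ linear forms on $\mathbb R^d$. The standard bound on the number of faces of a hyperplane arrangement gives

$$
|\Pi|\le\sum_{i=0}^d2^i\binom Hi\le(2H+1)^d<m^{2d}.
$$

Hence $\Lambda\le2d\log m$, which proves the last claim. $\square$

### A.6 Proof of Theorem 5

Write $\tilde L_a$ for the rounded endpoints and $\tilde B$ for the enlarged menu. Set $u(a,-\infty)=\inf_yu(a,y)$.

**Step 1: Cost of rounding.** Fix $u$ and $a$. Consider the $m-1$ grid units together with the test unit, sorted by $L_a$. Round each unit's endpoint down to the grid formed by the other $m-1$ units. Its loss in $u(a,\cdot)$ is at most the utility gap to its predecessor in the sorted list, with $-\infty$ preceding the first unit.

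These gaps sum to at most one. By exchangeability,

$$
\mathbb E\big[u(a,L_a(X))-u(a,\tilde L_a(X))\big]\le\frac1m.
$$

Each such difference is nonnegative, and $\nu_u(B(X))=\max_au(a,L_a(X))$. Summing over actions gives

$$
\mathbb E\big[\nu_u(B(X))-\nu_u(\tilde B(X))\big]\le\frac Km.
$$

**Step 2: Counting rules.** Condition on the grid units. Sort the at most $Km$ pairs (action, grid point) by increasing utility. Break ties first by decreasing action index and then by increasing grid point. The result is an interleaving of the $K$ increasing grids. On a rounded menu, the agent chooses the action whose pair comes last.

Let $\Pi$ contain the rules defined by all such interleavings. There are fewer than $K^{Km}$ of them.

Since $\tilde B_a\supseteq B_a$, a distribution in $\mathcal P_\alpha$ for $B$ is also in $\mathcal P_\alpha$ for $\tilde B$. Apply Theorem 4 to the remaining units, of which there are at least $n/2$. It gives shared coverage and additional regret at most

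$$
4\sqrt{\frac{2K^2m\log K}{\alpha n}}\le6K\sqrt{\frac{m\log K}{\alpha n}}.
$$

**Step 3: Computing the maximum.** An interleaving is an increasing path in a lattice with at most $(m+1)^K$ vertices. The vertex $(j_1,\dots,j_K)$ records how many points of each grid have been placed. Let $r_{ia}$ be the rank of $\tilde L_a(X_i)$ in grid $a$.

Give the edge that leaves $(j_1,\dots,j_K)$ in direction $a$ the weight

$$
\#\big\{i:\ A_i=a,\ Y_i\notin\tilde B_a(X_i),\ r_{ia}=j_a+1,\ r_{ib}\le j_b\text{ for all }b\ne a\big\}.
$$

A logged failure is counted along a path exactly when its action's pair is the last of that unit's $K$ pairs to be placed. The weight of a path is therefore $M_\pi$ for the corresponding rule, and $M$ is the weight of a longest path in this acyclic graph. There are at most $K(m+1)^K$ edges, and each weight takes $O(nK)$ time to compute. $\square$
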